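# The Spectral Tail of Attention Is Dropout: Why SVD Pruning Improves In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncating the singular value decomposition (SVD) of Transformer weights can improve in-context learning (ICL). The operation is far safer in deep layers than in shallow ones. We determine its effect on the risk for the query–key matrices of multi-layer softmax Transformers with deterministic, norm-bounded weights. Our main theorem says that, between independent examples, the discarded part of a matrix acts as Gaussian logit noise independent of all inputs and labels. The error is free of the dimension and polylogarithmic in the number of shots $N$, and the labeling rule is arbitrary. It follows that a head with spread-out attention behaves like its pruned version restricted to about $Ne^{-\tau^2}$ random demonstrations, where $\tau$ is the data-weighted Frobenius norm of the discarded part. This gives the leading term of the gain from pruning and conditions for strict improvement. We also prove that last-layer pruning is stable, whereas in any earlier layer the removal of a matrix of vanishing norm can destroy ICL.

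## 1 Introduction

A pretrained Transformer can often solve a new task from a few labeled demonstrations in its prompt. Yao, Hu, Yang and Liu [1] found that this ability may improve when small singular values are deleted from the weights. In their experiments the last layers tolerate drastic truncation, while the same operation in the first layers sends accuracy to chance.

Their explanation is a generalization bound for linear attention, derived under an assumption of Gaussian gradient noise. Pruning lowers an upper estimate of a term in that bound. This does not determine whether the risk goes up or down, and they leave the standard architecture as an open problem. We compute the change in the risk itself, for softmax attention with feed-forward layers.

**Why does pruning help?** Write a query–key matrix as a kept part plus a tail $T$. The logits produced by $T$ can be of order one, so they are not a small perturbation. **Theorem 1** shows that their ability to carry information between examples is nevertheless controlled by the operator norm of $T$. What remains is noise, measured by the Frobenius norm. **Theorem 2** identifies this noise with dropout of demonstrations, which pruning switches off. Within a single example the tail can still carry signal. Together with **Theorem 3**, this separates deep from shallow layers.

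**How should one prune?** The analysis suggests removing singular values well below $1/N$, and doing so only in logits between different examples. Section 3.4 shows that the scale $1/N$ cannot be improved in general.

### 1.1 Related Works

**Spectral pruning.** Sharma et al. [2] observed that rank reduction can improve language models. Chen et al. [3] explain gains from truncating feed-forward layers through the generic associations stored there. Berlyand et al. [4] show that removing a component with small propagated effect lowers a regularized training objective. We study the unregularized population risk, and the removed logits need not be small.

**Gaussian descriptions of attention.** Width limits [5, 6] and Gaussian equivalence for output spectra [7] are known for random query and key weights. Log-normal attention weights are modeled in [8]. For one layer on isotropic Gaussian regression, Chen et al. [9] and He et al. [10] study matrices $\omega I_d$, whose risk contains a variance term $e^{d\omega^2}/N$. They find that a trained single head has $\omega\approx d^{-1/2}$, which lies in our regime. The exponential factor, also present in [7], is thus familiar. The new point is that it governs deterministic tails at any fixed depth, for general tasks.

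**Normal approximation.** Central limit theorems for Gram matrices and bilinear forms appear in [11–13]. An $N\times N$ Gram matrix in dimension $d$ is Gaussian in total variation only when $N^3\ll d$ [11]. We need much longer prompts, independence from the labels, and tokens that have already interacted. We use Stein kernels and Gaussian interpolation [14, 15], and weights modeled on attention rollout [16]. Our main technical step is a nuclear-norm bound on derivatives across examples (Lemma 2).

## 2 SVD-Based Pruning in a Solvable Network

We first exhibit both observations of [1] in one network. Its two stages follow the empirical account of Wang et al. [17], and its codes resemble the binding identifiers of [18].

The task is a hidden sign $\chi$. Example $i$ has a uniform class $c_i\in\{\pm1\}$, the label $\chi c_i$, and a code $z_i\sim\mathcal N(0,I_d)$. All classes and codes are independent. States have coordinates $(z;c,y,c',y',\mathrm{out})$. A demonstration consists of the tokens $(z_i;c_i,0,0,0,0)$ and $(z_i;0,\chi c_i,0,0,0)$. The test example has only the first token, and nothing attends to it.

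The network has residual connections and two softmax heads. Here $t$ is the attending token and $u$ the attended one.

- In a layer $l<L$, the logit is $d^{-3/4}\langle z_t,z_u\rangle$. The head adds twice the attended $(c,y)$ to $(c',y')$.
- In layer $L$, the logit is $c_tc'_u+\tau d^{-1/2}\langle z_t,z_u\rangle$. The head adds $\coth(1)$ times the attended $y'$ to the output.

**Proposition 1.** *Consider the square risk in the limit $d\to\infty$, and put $c_0=(\sinh1\cosh1)^{-2}$.*

1. *The unpruned risk is $(c_0e^{\tau^2}+o(1))/N$ as $N\to\infty$. For fixed $N$ and large $\tau$ it exceeds $1$, the risk of predicting zero.*
2. *Truncating the last query–key matrix to rank one gives risk $(c_0+o(1))/N$, whatever $\tau$ is.*
3. *Truncating the earlier one to rank at most $\sqrt d$ gives risk at least $1$, although the removed matrix has Frobenius norm at most $d^{-1/4}$.*

We now take up the three questions of [1] for general weights and tasks: (**Q1**) the source of the gain, (**Q2**) the role of depth, and (**Q3**) the choice of what to prune.

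## 3 Theoretical Analysis Results

Section 3.1 sets up the model and Section 3.2 states the main theorem. Sections 3.3 and 3.4 draw its consequences. All proofs are in Appendix A.

### 3.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Let $B,N\ge2$. A map is *$B$-smooth* if it is $C^3$ and its derivatives of orders $1,2,3$ have operator norm at most $B$. No dimension is restricted.

**Prompts.** There are $N$ demonstrations and a test example, indexed by $N+1$. Example $i$ has a standard Gaussian latent vector $z_i$ and a *tag* $y_i$, such as its class, taking at most $B$ values. The pairs $(z_i,y_i)$ are independent. The dependence of $y_i$ on $z_i$ is arbitrary.

Each example occupies at most $B$ tokens. Token $t$ belongs to example $\iota(t)$, and the last token $n$ belongs to the test example. The inputs and the scalar target are
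$$h_t^0=G_t(z_{\iota(t)})+e_t(z_{\iota(t)},y_{\iota(t)}),\qquad Y=e_*(z_{N+1},y_{N+1}).$$
The maps $G_t$, $e_t(\cdot,y)$ and $e_*(\cdot,y)$ are $B$-smooth, and $\mathbb E|e_t(z,y)|,\mathbb E|e_*(z,y)|\le B$ for each fixed $y$. Thus $G_t$ carries the high-dimensional content, while $e_t$ carries labels, class means and positions.

**Transformer.** There are $L$ layers and at most $B$ heads in total. For a head $a$ in layer $l$, writing $h=h^{l-1}$,
$$p^a_{tu}=\operatorname{softmax}_u\big(h_t^\top A_ah_u+b^a_{tu}\big),\qquad m^a_t=\sum_up^a_{tu}V_ah_u,\qquad h^l_t=\Psi_l\Big(h_t+\sum_{a\text{ in layer }l}m_t^a\Big).$$
The offsets $b^a_{tu}\in[-\infty,\infty)$ are arbitrary and include masks. A fully masked row has message zero.

The maps $\Psi_l$ are $B$-smooth. This covers residual GELU feed-forward blocks with bounded operator norms, and normalization with a positive stabilizer, at any width.

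The prediction is $f=\langle o,h_n^L\rangle$ with $|o|\le B$, and the risk is $R=\mathbb E\,\ell(f,Y)$. The loss is $C^3$, with $|\nabla\ell(0)|\le B$ and second and third derivatives bounded by $B$. The square and logistic losses qualify.

Define the *context-free states* by $x^0_t=G_t(z_{\iota(t)})$ and $x^l_t=\Psi_l(x_t^{l-1})$. Put $\xi^l_t=x^l_t-\mathbb Ex^l_t$.

**Assumption 1.** We have $|\mathbb Ex^l_t|\le B$. Each query–key matrix is split as $A_a=K_a+T_a$, a kept part and a tail, with $\|K_a\|_F,\|T_a\|_F,\|V_a\|_F\le B$. The quantities
$$\sigma=\max_a\|T_a\|,\qquad \nu=\max_a\max\{1,\|K_a\|_*,\|V_a\|_*\}$$
satisfy $\sigma\nu\le1$.

Any splitting is allowed, including the one obtained by truncating $W_Q$ and $W_K$ separately. For a given rank of $K_a$, the SVD of $A_a$ minimizes $\sigma$. The scaling is the usual one: factors of bounded operator norm give $W_Q^\top W_K/\sqrt{d_{\rm head}}$ Frobenius norm $O(1)$ and operator norm $O(d_{\rm head}^{-1/2})$.

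Set
$$\kappa=\begin{cases}\sigma\nu&\text{if each }y_i\text{ is independent of }z_i,\\(\sigma\nu)^{1/3}&\text{otherwise.}\end{cases}$$
The first case includes mixture classification and regression with a smooth target.

### 3.2 The Spectral Tail Is Independent Noise

A *cross entry* is a triple $\alpha=(a,t,u)$ with $\iota(t)\ne\iota(u)$. For $a$ in layer $l$, put
$$S_\alpha=(\xi^{l-1}_t)^\top T_a\,\xi_u^{l-1},\qquad C_{\alpha\beta}=\mathbb E\,S_\alpha S_\beta .$$
This covariance vanishes unless $\alpha$ and $\beta$ join the same two examples. Let $g$ be a centered Gaussian vector with covariance $(C_{\alpha\beta})$, independent of all latents and tags.

Fix a set $\mathcal P$ of heads. Let $R^g$ be the risk after replacing $h_t^\top T_ah_u$ by $g_\alpha$ in every cross entry of these heads. Let $\rho$ be the largest $|C_{\alpha\beta}|$ with the head of $\alpha$ in $\mathcal P$ and the head of $\beta$ outside it. In particular, $\rho=0$ if $\mathcal P$ contains every head with a nonzero tail.

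**Theorem 1 (Invariance principle for spectral tails).** *Under Assumption 1, there is a constant $C$ depending only on $L$ such that*
$$|R-R^g|\le(B\log N)^C(\kappa+\rho).$$

**Remark 1.** The weights are deterministic, and the labeling rule may be chosen with knowledge of them. When $\rho=0$ and $B$ is fixed, $N$ may be as large as $\exp(\kappa^{-c})$ for some $c=c(L)>0$. The term $\rho$ is needed because two heads with equal logits and opposite values cancel each other's noise.

**Remark 2 (No spectral gap is required).** Suppose $\|A_a\|_F\le B$, and cut every SVD at a common threshold $x$. Summing over all singular values $s$ of all heads,
$$\sum_{x\in2^{\mathbb Z}}x\sum_{s>x}s\le2\sum_ss^2\le2B^3 .$$
Hence all but $2B^3/\delta$ dyadic thresholds give $\sigma\max_a\|K_a\|_*\le\delta$, whatever the spectra are. The restriction on the value matrices is a real one, and Proposition 2 shows that it cannot be removed.

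### 3.3 The Gain from Pruning and the Role of Depth

In this section $G_t=G$ for all $t$, and $\mathcal P=\{a\}$. This includes the format of [1], with one token per example. Let $\Sigma$ be the covariance of the context-free state entering head $a$, and put
$$\tau=\|\Sigma^{1/2}T_a\Sigma^{1/2}\|_F .$$

**Cross-pruning.** The *cross-pruned* head uses $K_a$ between different examples. Within an example it keeps $A_a$ and subtracts $\tau^2/2$ from the logit. We write $R^\times$ for the resulting risk. If $a$ is in the last layer and the test example is masked as a key, then $R^\times$ is exactly the risk after ordinary pruning.

In the cross-pruned head, multiply the unnormalized attention from example $i$ to example $j\ne i$ by a weight $w_{ij}$. Let $\partial_{ij}$ denote the derivative in $w_{ij}$ at $w\equiv1$. Let $R^{\rm drop}$ be the risk under dropout: independently, $w_{ij}=e^{\tau^2}$ with probability $e^{-\tau^2}$, and $w_{ij}=0$ otherwise.

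Let $p_*$ be the largest cross-example attention weight of the cross-pruned head, and put $\eta=(\mathbb Ep_*^4)^{1/4}$. In the last layer only row $n$ is counted. For instance, $\eta=O(1/N)$ if every row sees a constant fraction of the examples and its unmasked cross logits are bounded.

For the square loss, let $f^*=\mathbb E[Y\mid h^0]$. Let $\mathcal E$ and $\mathcal E^\times$ be the excess risks $\mathbb E(f-f^*)^2$ before and after cross-pruning.

**Theorem 2 (The tail is dropout).** *Fix $\gamma>0$ and put $\mathrm{err}=(\log N)^C(\kappa+\rho)+N^\gamma\eta^{3/2}$. For a head in any layer, with constants depending only on $B,L,\gamma$,*
$$R=R^{\rm drop}+O(\mathrm{err}),\tag{1}$$
$$R-R^\times=\frac{e^{\tau^2}-1}{2}\sum_{i\ne j}\mathbb E\,\partial_{ij}^2\,\ell(f,Y)+O(\mathrm{err}).\tag{2}$$
*The sum in (2) is $O(\eta\log^CN)$. For the square loss, with $\mathcal V=\sum_{i\ne j}\mathbb E(\partial_{ij}f)^2\ge0$,*
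$$R-R^\times=(e^{\tau^2}-1)\,\mathcal V+O\big(\eta\sqrt{\mathcal E^\times}\log^CN+\mathrm{err}\big).\tag{3}$$

**Corollary 1 (Strict improvement).** *Fix $B,L$ and $c>0$. Let $N\to\infty$, allowing the dimension, weights and task to vary. Suppose that $\eta=O(1/N)$, that $\kappa+\rho\le N^{-1-c}$, and that the unpruned network learns the task in the sense that $\mathcal E\le N^{-c}$. Then, for the square loss,*
$$R-R^\times=(e^{\tau^2}-1)\,\mathcal V+o(1/N).$$
*If $\tau$ and $N\mathcal V$ are bounded away from zero, cross-pruning strictly lowers the risk for all large $N$.*

**Remark 3 (On Q1).** By (1), the unpruned head effectively sees a fraction $e^{-\tau^2}$ of the demonstrations. The statement is literal for a network with one head, i.i.d. demonstrations, and no offsets except the mask on the test example. There $R^{\rm drop}$ is the risk of the pruned network with $\mathrm{Binomial}(N,e^{-\tau^2})$ shots. Minibatch-type noise, which is an assumption in [1], is thus produced by the weights themselves. The quantity $\mathcal V$ measures how strongly the prediction depends on individual demonstrations through this head.

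In the last layer there is also a guarantee for every $N$, however concentrated the attention is.

**Theorem 3 (Last-layer pruning is stable).** *Suppose that $a$ is in layer $L$, that the test example is masked as a key, and that $\Psi_L$ is affine. For the square loss, ordinary pruning of $T_a$ satisfies*
$$\mathcal E^\times\le e^{\tau^2}\Big(\mathcal E+(B\log N)^C(\kappa+\rho)\Big).$$

**Remark 4 (On Q2).** This inequality fails for ordinary pruning in every earlier layer. In Proposition 1(3), the quantities $\tau,\kappa,\rho$ of the earlier head all tend to zero, yet the excess risk rises from $O(1/N)$ to at least $1$.

Theorem 2 locates the cause. When $\eta$ and $\mathrm{err}$ are small, cross-pruning barely changes the risk at any depth. A collapse must then come from the logits *within* an example, the only place where the two kinds of pruning differ. Earlier layers can use those logits to attach a label to its input. In the last layer they cannot reach the prediction.

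### 3.4 Applications: What to Prune

For **Q3**, Corollary 1 suggests the following rule.

1. Cut the spectrum where $\sigma\nu$ is well below $1/N$.
2. Outside the last layer, leave within-example logits unpruned, apart from the shift $-\tau^2/2$.
3. Among heads whose tails are nearly uncorrelated with the others, prefer those with large $(e^{\tau^2}-1)\mathcal V$.

Both factors in $\sigma\nu$ are necessary.

**Proposition 2 (Sharpness).**

1. *Consider noiseless linear regression with inputs $\mathcal N(0,I_d)$, a unit coefficient vector and square loss. Let one head average the demonstration labels with logits $\sigma\langle z_{N+1},z_j\rangle$, where $\sigma=\tau/\sqrt d$ and $\tau>0$ is fixed. Take $K=0$. As $N,d\to\infty$ with $\log N=o(\sqrt d)$,*
$$R-R^\times=\frac{e^{\tau^2}-1}{N}-2\sigma+o(1/N+\sigma).\tag{4}$$
*If also $N\ge1/\sigma$, then $|R-R^g|=(2+o(1))\sigma$.*
2. *There are two-layer networks with fixed $B$ and $N$, $\rho=0$, $\sigma\to0$ and $\sigma\nu=1$, for which $|R-R^g|$ stays bounded away from zero.*

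Formula (4) also shows why training can leave a harmful tail. At a pretraining length $N_0\asymp\sqrt d$, its leading terms are minimized when $\tau e^{\tau^2}=N_0/\sqrt d$. To leading order, removing that same tail helps on every prompt with
$$N<N_0\,\frac{1-e^{-\tau^2}}{2\tau^2}.$$

## 4 Conclusion and Limitation

Between independent examples, the spectral tail of a query–key matrix is equivalent to independent noise. For spread-out attention this noise costs a factor $e^{\tau^2}$ in shots, and pruning recovers it. Within an example the tail can be essential, which provides a mechanism for shallow-layer collapse.

The results concern query–key pruning. They do not explain the gains from pruning feed-forward or value matrices that are also reported in [1]. We assume smooth embeddings of Gaussian latents with bounded means, and value matrices of bounded Frobenius norm and nuclear norm well below $1/\sigma$. The constants grow quickly with depth, and we do not know whether the exponent $1/3$ for arbitrary labels is optimal. The rule in Section 3.4 has not been tested on language models.

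## A Omitted Proofs

### A.1 Gaussian Tools and Conventions

Constants $C$ depend only on $L$ and may change from line to line. We write $\nabla_i$ and $D_i$ for the gradient and Jacobian in $z_i$, and $\nabla_i\nabla_j$ for the mixed Hessian block. We may assume $\sigma>0$.

We use two standard facts about a standard Gaussian vector $z$ and a $C^1$ function $W$ that, with its gradient, has polynomial growth.

**(G1)** [19] We have $\operatorname{Var}W\le\mathbb E|\nabla W|^2$ and $\|W-\mathbb EW\|_{L^p}\le C\sqrt p\,\|\nabla W\|_{L^p}$ for $p\ge2$.

**(G2)** [14] Let $\xi(z)$ be a centered, $C^1$, Lipschitz vector, and let $\tilde z$ be an independent copy of $z$. The matrix
$$P(z)=\int_0^1\mathbb E_{\tilde z}\,D\xi\big(xz+\sqrt{1-x^2}\,\tilde z\big)\,dx$$
satisfies $\|P\|\le\operatorname{Lip}(\xi)$ and $\mathbb E[\xi W]=\mathbb E[P\nabla W]$.

Each $\xi_t^l$ is $B^C$-Lipschitz. Hence (G1) gives, for every matrix $M$,
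$$\|M\xi^l_t\|_{L^p}\le B^C\sqrt p\,\|M\|_F.\tag{5}$$

**Regular tags.** Put $\pi_{i,y}(z)=\mathbb P(y_i=y\mid z_i=z)$, omitting values of $y$ that never occur. For $0<\varepsilon\le1$, call the tags *$\varepsilon$-regular* if these functions are positive and $C^1$ with bounded gradient, and the scores $s_i=\nabla\log\pi_{i,y_i}(z_i)$ satisfy $\|\varepsilon s_i\|_{L^p}\le B^Cp$ for $p\ge2$. Tags independent of the latents are $1$-regular.

Apply (G2) to $\pi_{i,y}W$ and sum over $y$. For a function $W$ of all latents and tags, this gives
$$\mathbb E[\xi(z_i)W]=\mathbb E[P(z_i)\hat\nabla_iW],\qquad\hat\nabla_iW:=\nabla_iW+s_iW.\tag{6}$$

**A random scale.** Let $\Lambda$ be $B$ plus the maximum of all the variables
$$|e_t(z_{\iota(t)},y)|,\qquad|e_*(z_{N+1},y)|,\qquad|M\xi^l_t|\quad\big(M\in\{K_a,K_a^\top,T_a,T_a^\top,V_a,o^\top\}\big).$$
In Steps 1 and 2 of Section A.3 we also include $\varepsilon|s_i|$ and the variables in (11). There are at most $(BN)^C$ variables, each with $L^p$ norm at most $B^Cp$. Therefore $\|\Lambda\|_{L^p}\le B^C(p+\log N)$.

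We write $X\lesssim X'$ for the pointwise bound $X\le\Lambda^CX'$. A nonnegative quantity that is $\lesssim1$ has expectation at most $(B\log N)^C$. The pointwise bounds below also supply the polynomial growth needed in (6).

**A family of networks.** We allow the logit of a cross entry $\alpha=(a,t,u)$ to be
$$h_t^\top K_ah_u+\theta_\alpha h_t^\top T_ah_u+\theta'_\alpha S_\alpha+b_\alpha,\qquad\theta_\alpha,\theta_\alpha'\in[0,1].\tag{7}$$
Within-example logits are unchanged, and masked entries are omitted. All bounds are uniform in $\theta,\theta',b$. Put
$$F=\ell(f,Y),\qquad U_\alpha=\frac{\partial F}{\partial b_\alpha},\qquad U_{\alpha\beta}=\frac{\partial^2F}{\partial b_\alpha\partial b_\beta},\qquad\delta_t^l=h_t^l-\xi^l_t .$$
Let $E_{ij}$ be the set of cross entries joining examples $i$ and $j$, in either direction. It has at most $2B^3$ elements.

### A.2 Derivative Bounds

**Lemma 1.** *For every network of the form (7):*

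1. *We have $|\delta^l_t|\lesssim1$ and $\sum_i|\nabla_iF|\lesssim1$.*
2. *Regard $F$ as a function $\Phi$ of the messages $(m_t)$ of one head $a$. Wherever all $|m_t|\le\max_u|V_ah_u|$,*
$$\sum_{t_1,\dots,t_k}\|D_{m_{t_1}}\cdots D_{m_{t_k}}\Phi\|\lesssim1\qquad(k=1,2,3).$$

*Proof.* We have $|h^0_t-x_t^0|\le\Lambda$ and $|x^l_t-\xi_t^l|\le B$. A message has norm at most $\max_u|V_ah_u|\le\Lambda+B\max_u|\delta_u|$. Since $\Psi_l$ is $B$-Lipschitz, induction gives $|\delta^l_t|\lesssim1$, also in the situation of part 2. Consequently $|Mh^l_t|\lesssim1$ for every $M$ in the definition of $\Lambda$, and $|\nabla\ell(f,Y)|\lesssim1$.

For variables split into groups, let $\mathcal J_k(X)$ be the sum of $\|D_{r_1}\cdots D_{r_k}X\|$ over all $k$-tuples of groups. Suppose the states entering a layer have $\mathcal J_k\lesssim1$ for $1\le k\le k_0$, where $k_0\le3$. By the product rule, so do the logits $\lambda_u$ of every row, because an undifferentiated state occurs only as $Mh$ or $M\xi$.

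Repeated differentiation of
$$Dp_u=p_u\Big(D\lambda_u-\sum_{u'}p_{u'}D\lambda_{u'}\Big)\tag{8}$$
gives $\mathcal J_k(p_u)\lesssim p_u$. Since $\sum_up_u\le1$, the messages have $\mathcal J_k\lesssim1$. The chain rule passes this bound to the next states, and finally to $F$.

For part 1, take the groups $z_i$ and $k_0=1$. For part 2, take the groups $m_t$ and $k_0=3$, starting at the output of the layer of $a$. ∎

**Lemma 2.** *There are numbers $\omega_\alpha\ge0$, depending only on the attention weights, with $\sum_\alpha\omega_\alpha\le(1+B)^L$, such that the following hold for $\alpha\in E_{ij}$.*

1. *We have $|U_\alpha|+|\nabla_iU_\alpha|+|\nabla_jU_\alpha|\lesssim\omega_\alpha$. Also $\|D_qh^l_t\|_*\lesssim\nu$ for $q\in\{i,j\}\setminus\{\iota(t)\}$.*
2. *Suppose $\theta=\theta'=0$ on $E_{ij}$. Then the first two derivatives of $U_\alpha$ in $(z_i,z_j,(b_\beta)_{\beta\in E_{ij}})$ have norm $\lesssim\omega_\alpha$, and*
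$$\|\nabla_i\nabla_jU_\alpha\|_*\lesssim\nu\,\omega_\alpha .$$

*Proof.* At the given point, define $r^0_t=0$ and
$$r_t^l=r_t^{l-1}+\sum_{a\text{ in layer }l}\sum_up^a_{tu}\big(r_u^{l-1}+\mathbf 1\{(a,t,u)=\alpha\}\big).$$
Set $\omega_\alpha=r^L_n$. Summing over $\alpha$, induction gives $\sum_\alpha r^l_t\le(1+B)^l-1$.

We prove part 2 first. View every quantity as a function of the variables listed there. For vector-valued $X$ and $k\in\{0,\dots,N+1\}$, define at the given point
$$[X]_k=\|DX\|+\|D^2X\|+\frac1\nu\sum_{q\in\{i,j\}\setminus\{k\}}\|D_qX\|_*+\frac1\nu\sup_{|v|=1}\|\nabla_i\nabla_j\langle v,X\rangle\|_*,$$
and put $\|X\|_{(k)}=|X|+[X]_k$. The index $k$ exempts a token from the nuclear bound in its own example. Note that $[X]_k\le[X]_0$. We use four rules.

**(R1) Composition.** If $[X]_k\lesssim1$ and the first two derivatives of $\Theta$ at $X$ are $\lesssim1$, then $[\Theta(X)]_k\lesssim1$.

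This is the chain rule. The only term needing comment is $(D_iX)^\top\nabla^2\langle v,\Theta\rangle\,D_jX$. At least one of $i,j$ differs from $k$, so one outer factor has nuclear norm $\lesssim\nu$.

After rescaling arguments by constants, the rule also gives $\|\phi X\|_{(0)}\lesssim\|\phi\|_{(0)}\|X\|_{(0)}$ for scalar $\phi$. Likewise, $\|D\Psi_l(X)X'\|_{(k)}\lesssim\|X'\|_{(k)}$ whenever $[X]_k\lesssim1$.

**(R2) Values.** We have $[V_aX]_0\lesssim[X]_k$, because $\|V_aD_qX\|_*\le\nu\|DX\|$. The same rule holds for $o^\top$.

**(R3) Logits.** If $\|M\|\lesssim1$, then
$$[X^\top MX']_0\lesssim|MX'|\,[X]_k+|M^\top X|\,[X']_{k'}+[X]_k[X']_{k'},$$
provided that $\{k,k'\}\ne\{i,j\}$ or $\|M\|_*\le\nu$.

Here the terms needing comment are $(D_iX)^\top MD_jX'$ and $(D_iX')^\top M^\top D_jX$. In the first, one of the Jacobians has controlled nuclear norm unless $(k,k')=(i,j)$. In the second, the exception is $(k,k')=(j,i)$. In these exceptional cases we use $\|M\|_*\le\nu$.

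**(R4) Softmax.** If all logits in a row have $[\lambda_u]_0\lesssim1$, then $\|p_u\|_{(0)}\lesssim p_u$.

Indeed, by (8) the Hessian of $p_u$ is $p_u$ times a combination of logit Hessians and outer products of logit gradients. The coefficients have bounded absolute sum.

*States.* The vectors $h^0_t$ and $\xi^l_t$ depend on one latent only, so their seminorms $[\cdot]_{\iota(t)}$ are $\lesssim1$. Suppose that $[h_t]_{\iota(t)}\lesssim1$ for all $t$ at the input of a layer. Rule (R3) applies to every logit, because on $E_{ij}$ only $K_a$ occurs. Rules (R4), (R2) and (R1) then give $\|m^a_t\|_{(0)}\lesssim1$ and $[h^l_t]_{\iota(t)}\lesssim1$.

*Their derivatives in $b_\alpha$.* Let a dot denote $\partial/\partial b_\alpha$. We claim that $\|\dot h_t^l\|_{(\iota(t))}\lesssim r^l_t$. This is trivial for $l=0$. If $M$ is the matrix used in entry $(a,t,u)$, then
$$\dot\lambda^a_{tu}=\dot h_t^\top Mh_u+h_t^\top M\dot h_u+\mathbf 1\{(a,t,u)=\alpha\},$$
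$$\dot m^a_t=\sum_up^a_{tu}\Big(V_a\dot h_u+\dot\lambda^a_{tu}(V_ah_u-m^a_t)\Big).$$
By (R3) and induction,
$$\|\dot\lambda^a_{tu}\|_{(0)}\lesssim r^{l-1}_t+r_u^{l-1}+\mathbf 1\{(a,t,u)=\alpha\}.$$
The other rules give $\|\dot m^a_t\|_{(0)}\lesssim r^l_t$. The last part of (R1) proves the claim.

Finally, $U_\alpha=\partial_1\ell(f,Y)\,\langle o,\dot h^L_n\rangle$ and $\|\partial_1\ell(f,Y)\|_{(0)}\lesssim1$. Hence $\|U_\alpha\|_{(0)}\lesssim\omega_\alpha$, which is part 2.

For part 1, repeat the argument with the two second-order terms deleted from $[\cdot]_k$. The proviso in (R3) was needed only for the mixed Hessian, so no condition on $\theta,\theta'$ remains. ∎

### A.3 Proof of Theorem 1

In Steps 1 and 2 the tags are assumed $\varepsilon$-regular. Put $\mathfrak e=(B\log N)^C\sigma\nu\varepsilon^{-2}$.

**Step 1: the tails may read context-free states.** On any set of heads, interpolate by $(\theta_\alpha,\theta'_\alpha)=(x,1-x)$. The derivative of the risk in $x$ is the sum, over their cross entries, of
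$$\mathbb E\,U_\alpha\big(\delta_t^\top T_a\xi_u+\xi_t^\top T_a\delta_u+\delta_t^\top T_a\delta_u\big).$$
The third product is $\lesssim\sigma\omega_\alpha$ in absolute value.

For the first, let $j=\iota(u)$ and let $P$ be associated with $\xi_u$ by (G2). Since $D_j\delta_t=D_jh_t$, identity (6) gives
$$\mathbb E\,U_\alpha\delta_t^\top T_a\xi_u=\mathbb E\big\langle T_aP,\ \delta_t(\hat\nabla_jU_\alpha)^\top+U_\alpha D_jh_t\big\rangle .$$
The left matrix has operator norm $\lesssim\sigma$. By Lemma 2(1), the right one has nuclear norm $\lesssim(\varepsilon^{-1}+\nu)\omega_\alpha$. The second product is treated symmetrically.

Summing over $\alpha$ inside the expectation shows that the risk changes by at most $\mathfrak e$.

**Step 2: a Stein identity.** Let $\theta\equiv0$ and $\alpha\in E_{ij}$. We claim that
$$\Big|\mathbb E\,S_\alpha U_\alpha-\sum_{\beta\in E_{ij}}\theta'_\beta C_{\alpha\beta}\,\mathbb E\,U_{\alpha\beta}\Big|\le\sigma\nu\varepsilon^{-2}\,\mathbb E[\Lambda^C\omega_\alpha].\tag{9}$$

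For $\beta\in E_{ij}$, write $S_\beta=\xi_\beta(z_i)^\top M_\beta\,\xi'_\beta(z_j)$, where $M_\beta$ is a tail or its transpose. Let $J_\beta,J'_\beta$ be the Jacobians of these two vectors, and let $P_\beta,P'_\beta$ be their matrices from (G2). Applying (6) in $z_i$ and then in $z_j$,
$$\mathbb E\,S_\alpha U_\alpha=\mathbb E\big\langle P_\alpha^\top M_\alpha P'_\alpha,\ \hat\nabla_i\hat\nabla_jU_\alpha\big\rangle .$$

The function $U_\alpha$ is obtained from the one in Lemma 2(2) by substituting $b_\beta+\theta'_\beta S_\beta$ for $b_\beta$ on $E_{ij}$. At corresponding points the attention weights, and hence $\omega_\alpha$, are the same. Moreover $|\nabla_iS_\beta|+|\nabla_jS_\beta|\lesssim1$. The chain rule therefore gives
$$|U_{\alpha\beta}|+|\nabla_iU_{\alpha\beta}|+|\nabla_jU_{\alpha\beta}|\lesssim\omega_\alpha\tag{10}$$
and
$$\hat\nabla_i\hat\nabla_jU_\alpha=\sum_{\beta\in E_{ij}}\theta'_\beta U_{\alpha\beta}\,J_\beta^\top M_\beta J'_\beta+\mathrm{Rem},\qquad\|\mathrm{Rem}\|_*\lesssim\nu\varepsilon^{-2}\omega_\alpha .$$
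Indeed, $\mathrm{Rem}$ consists of the mixed Hessian from Lemma 2(2) and at most $B^C$ rank-one terms. The latter contain gradients of the $S_\beta$ or the scores $s_i,s_j$. Since $\|P_\alpha^\top M_\alpha P'_\alpha\|\lesssim\sigma$, the contribution of $\mathrm{Rem}$ is within the error in (9).

It remains to replace
$$\Gamma=\langle P_\alpha^\top M_\alpha P_\alpha',\ J_\beta^\top M_\beta J'_\beta\rangle$$
by $C_{\alpha\beta}$ in $\mathbb E[U_{\alpha\beta}\Gamma]$. Put $H=P_\alpha J_\beta^\top$ and $\bar H=\mathbb E\,\xi_\alpha\xi_\beta^\top$, and define $H',\bar H'$ likewise. Then
$$\Gamma=\operatorname{tr}(M_\alpha^\top HM_\beta H'^\top),\qquad C_{\alpha\beta}=\operatorname{tr}(M_\alpha^\top\bar HM_\beta\bar H'^\top).$$
Consequently
$$\Gamma-C_{\alpha\beta}=\langle Q,H-\bar H\rangle+\langle Q',H'-\bar H'\rangle,\qquad Q=M_\alpha H'M_\beta^\top,\quad Q'=M_\alpha^\top\bar HM_\beta .$$
Both $Q$ and $Q'$ have Frobenius norm at most $B^C\sigma$. The matrix $Q$ depends only on $z_j$, and $Q'$ is constant.

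Apply (6) to the factor $\xi_\alpha$ in $\mathbb E[W\xi_\alpha^\top Q\xi_\beta]$ and rearrange:
$$\mathbb E\big[W\langle Q,H-\bar H\rangle\big]=\mathbb E\big[W(\xi_\alpha^\top Q\xi_\beta-\langle Q,\bar H\rangle)\big]-\mathbb E\big[(Q\xi_\beta)^\top P_\alpha\hat\nabla_iW\big].$$
Given $z_j$, the quadratic expression on the right is centered, with gradient $J_\alpha^\top Q\xi_\beta+J_\beta^\top Q^\top\xi_\alpha$. By (5) and (G1), the variables
$$\sigma^{-1}|Q\xi_\beta|,\qquad\sigma^{-1}\big|\xi_\alpha^\top Q\xi_\beta-\langle Q,\bar H\rangle\big|\tag{11}$$
have $L^p$ norm at most $B^Cp$. They and their primed versions are the remaining variables included in $\Lambda$.

Taking $W=U_{\alpha\beta}$ and using (10) bounds this term by $\sigma\varepsilon^{-1}\mathbb E[\Lambda^C\omega_\alpha]$. The primed term is handled in the same way. This proves (9).

Now put $\theta'_\alpha=\sqrt x$ and add $\sqrt{1-x}\,g_\alpha$ to $b_\alpha$ in the heads of $\mathcal P$. Put $\theta'=1$ elsewhere, and call the resulting risk $\psi(x)$. Writing $\alpha\in\mathcal P$ when the head of $\alpha$ is in $\mathcal P$,
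$$\psi'(x)=\sum_{\alpha\in\mathcal P}\Big(\frac{\mathbb E\,S_\alpha U_\alpha}{2\sqrt x}-\frac{\mathbb E\,g_\alpha U_\alpha}{2\sqrt{1-x}}\Big).$$
Gaussian integration by parts gives
$$\mathbb E\,g_\alpha U_\alpha=\sqrt{1-x}\sum_{\beta\in\mathcal P}C_{\alpha\beta}\,\mathbb E\,U_{\alpha\beta}.$$
Apply (9) conditionally on $g$. The terms with $\beta\in\mathcal P$ cancel. The others have $|C_{\alpha\beta}|\le\rho$, so by (10)
$$|\psi'(x)|\le\frac{\mathfrak e+(B\log N)^C\rho}{2\sqrt x}.$$

Step 1 on all heads compares $R$ with $\psi(1)$. Step 1 on the heads outside $\mathcal P$, conditionally on $g$, compares $\psi(0)$ with $R^g$. Hence, for $\varepsilon$-regular tags,
$$|R-R^g|\le(B\log N)^C(\sigma\nu\varepsilon^{-2}+\rho).\tag{12}$$
With $\varepsilon=1$, this proves the theorem when the tags are independent of the latents.

**Step 3: arbitrary tags.** Take independent standard Gaussian vectors $\tilde z_i$. Keep the tags, and rotate the latents:
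$$z_i^\phi=z_i\cos\phi+\tilde z_i\sin\phi,\qquad v_i^\phi=-z_i\sin\phi+\tilde z_i\cos\phi .$$
Then $\frac d{d\phi}F(z^\phi,y)=\sum_i\langle\nabla_iF,v_i^\phi\rangle$.

For each possible value $y'$ of the $i$-th tag, let $n_{i,y'}$ be the direction of $\nabla_iF$ computed with $y_i$ replaced by $y'$. If the gradient vanishes, use a fixed unit vector. This direction depends only on $z^\phi$ and the other tags, so it is independent of $v_i^\phi$. Each $\langle n_{i,y'},v_i^\phi\rangle$ is therefore standard normal. By Lemma 1,
$$\mathbb E\Big|\frac{dF}{d\phi}\Big|\le\mathbb E\Big[\sum_i|\nabla_iF|\cdot\max_{i,y'}|\langle n_{i,y'},v^\phi_i\rangle|\Big]\le(B\log N)^C .$$
Rotating until $\sin\phi=\varepsilon$ thus changes each of $R$ and $R^g$ by at most $(B\log N)^C\varepsilon$. It does not change $(C_{\alpha\beta})$.

After the rotation, the tag probabilities are
$$\tilde\pi_y(z)=\mathbb E_v\,\pi_{i,y}\big(\sqrt{1-\varepsilon^2}\,z+\varepsilon v\big),$$
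with $v$ standard Gaussian. They are positive and smooth, with bounded gradient. Their score is $\varepsilon^{-1}\sqrt{1-\varepsilon^2}\,\mu$, where $\mu=\mathbb E[v\mid z,y]$. By Jensen's inequality,
$$e^{|\mu|^2}\le\mathbb E\big[e^{\langle\mu,v\rangle}\mid z,y\big]\le e^{|\mu|^2/2}/\tilde\pi_y(z).$$
So $|\mu|^2\le2\log(1/\tilde\pi_y(z))$. Also $\mathbb P(\tilde\pi_y(z)\le e^{-x})\le Be^{-x}$ when $y$ is drawn from $\tilde\pi(z)$. The rotated tags are therefore $\varepsilon$-regular.

Apply (12) to the rotated model with $\varepsilon=(\sigma\nu)^{1/3}$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Because $G_t=G$, the noise in head $a$ depends only on the ordered pair of examples. Write it as $g_{ij}\sim\mathcal N(0,\tau^2)$. Let $F(w)$ be the loss of the reweighted cross-pruned network. Softmax is invariant under a common shift, so
$$R^g=\mathbb E\,F(w)\quad\text{for}\quad w_{ij}=e^{g_{ij}-\tau^2/2}.$$

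These weights and the dropout weights share the following properties. They are nonnegative, with mean $1$ and variance $e^{\tau^2}-1$. Each of their moments is bounded in terms of $B$ and $L$. The pairs $(w_{ij},w_{ji})$, $i<j$, are independent of each other and of the data. We expand $\mathbb EF(w)$ for any such weights.

Condition on the data. Let $p_{tu}$ and $m_t$ refer to $w\equiv1$. In the last layer we ignore all rows except $n$. For $i=\iota(t)$ and $j\ne i$, put
$$q_{tj}=\sum_{\iota(u)=j}p_{tu},\qquad X_{tj}=\sum_{\iota(u)=j}p_{tu}(V_ah_u-m_t).$$
Then $|X_{tj}|\lesssim q_{tj}\le Bp_*$ and $\sum_jq_{tj}\le1$. Define
$$X_t=\sum_{j\ne i}(w_{ij}-1)X_{tj},\qquad Z_t=\sum_{j\ne i}(w_{ij}-1)q_{tj}.$$
The change $\Delta_t$ of the message satisfies the exact identity
$$(1+Z_t)\Delta_t=X_t.\tag{13}$$
This also holds if dropout empties the row, since both sides then vanish.

Let $\zeta=\max_t(|X_t|+|Z_t|)$. We always have $|\Delta_t|\lesssim1$. Iterating (13) gives
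$$|\Delta_t|\lesssim\zeta,\qquad|\Delta_t-X_t|\lesssim\zeta^2,\qquad|\Delta_t-X_t+Z_tX_t|\lesssim\zeta^3 .$$
By Taylor's formula and Lemma 1(2),
$$F(w)-F(1)=D\Phi[(X_t-Z_tX_t)_t]+\tfrac12D^2\Phi[X,X]+O(\Lambda^C\zeta^3).\tag{14}$$
The displayed polynomial is thus the second-order Taylor polynomial of $F(w)-F(1)$.

In each row, $X_t$ and $Z_t$ are sums of independent centered terms. For such sums in a Hilbert space, the Marcinkiewicz–Zygmund inequality gives $\|\sum_jW_j\|_{L^k}\le C_k(\sum_j\|W_j\|_{L^k}^2)^{1/2}$ for $k\ge2$. Since $\sum_jq_{tj}^2\le Bp_*$ and there are at most $B(N+1)$ rows,
$$\mathbb E_w\,\zeta^3\le C_{k,B,L}\,\Lambda^CN^{3/k}p_*^{3/2}\qquad(k\ge3).$$
Take $k$ large and apply Hölder's inequality. The remainder in (14) has expectation $O(N^\gamma\eta^{3/2})$.

The quadratic coefficients that survive the expectation in $w$ are
$$\partial_{ij}^2F=\sum_{\iota(t)=\iota(t')=i}D_{m_t}D_{m_{t'}}\Phi[X_{tj},X_{t'j}]-2\sum_{\iota(t)=i}q_{tj}D_{m_t}\Phi[X_{tj}],$$
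$$\partial_{ij}\partial_{ji}F=\sum_{\iota(t)=i,\ \iota(t')=j}D_{m_t}D_{m_{t'}}\Phi[X_{tj},X_{t'i}].$$
Lemma 1(2) gives
$$\sum_{i\ne j}|\partial^2_{ij}F|\lesssim p_*,\qquad\sum_{i\ne j}|\partial_{ij}\partial_{ji}F|\lesssim p_*^2.\tag{15}$$
The correlation between $w_{ij}$ and $w_{ji}$ is therefore absorbed in the remainder, and
$$\mathbb EF(w)=R^\times+\frac{e^{\tau^2}-1}2\sum_{i\ne j}\mathbb E\,\partial_{ij}^2F+O(N^\gamma\eta^{3/2}).$$
This holds for both kinds of weights. Theorem 1 now gives (1) and (2), and (15) bounds the sum in (2).

For the square loss,
$$\tfrac12\partial_{ij}^2F=(\partial_{ij}f)^2+(f-Y)\,\partial^2_{ij}f .$$
Since $\partial_{ij}^2f$ is a function of $h^0$, we may replace $Y$ by $f^*$ in the expectation. Applying (15) with $\ell(f,Y)=f$ gives $\sum_{i\ne j}|\partial^2_{ij}f|\lesssim p_*$. The Cauchy–Schwarz inequality proves (3).

Under the hypotheses of Corollary 1, take $\gamma<1/2$. Then $\mathrm{err}=o(1/N)$, and (2) gives $\mathcal E^\times\le N^{-c}+O(N^{-1}\log^CN)$. The error in (3) is therefore $o(1/N)$. ∎

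### A.5 Proof of Theorem 3

We use the classical device of size-biasing a ratio estimator by its denominator. Take the log-normal weights of Section A.4 and condition on the data.

Since $\Psi_L$ is affine, $f(w)-f(1)$ is a fixed linear function of $\Delta_n$. We have $\mathbb E_wX_n=0$ and $\mathbb E_wZ_n=0$, so (13) gives
$$f(1)-f^*=\mathbb E_w\big[(1+Z_n)(f(w)-f^*)\big].$$
The variable $1+Z_n$ is a convex combination of the weights, so $\mathbb E_w(1+Z_n)^2\le e^{\tau^2}$. Apply the Cauchy–Schwarz inequality and average over the data:
$$\mathcal E^\times\le e^{\tau^2}\,\mathbb E(f(w)-f^*)^2=e^{\tau^2}(\mathcal E+R^g-R).$$
Theorem 1 finishes the proof. ∎

### A.6 Proof of Proposition 1

Fix $N,\tau$ and let $d\to\infty$. Predictions are uniformly bounded, so convergence in distribution gives convergence of risks.

In layer $l$, within-demonstration logits are equal and tend to infinity, while cross logits tend to zero. Both tokens of demonstration $j$ therefore acquire $(c',y')\to(c_j,\chi c_j)$. In layer $L$, the tail logits of the test token converge to independent $\mathcal N(0,\tau^2)$ variables $g_j$.

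Put $w_j=e^{g_j-\tau^2/2}$ and $\varsigma_j=c_jc_{N+1}$. The $\varsigma_j$ are independent uniform signs. For $\varsigma=\pm1$ we have $e^\varsigma(\varsigma-\tanh1)=\varsigma/\cosh1$. Hence, in the limit,
$$f-Y=\frac{Y}{\sinh1}\cdot\frac{\sum_jw_j\varsigma_j}{\sum_jw_je^{\varsigma_j}}.$$
The numerator divided by $\sqrt N$ has bounded moments of every order. By Jensen's inequality, the denominator divided by $N$ has bounded negative moments. The central limit theorem and the law of large numbers give $NR\to c_0e^{\tau^2}$.

If instead $\tau\to\infty$ with $N$ fixed, the head selects a uniformly random demonstration, and $R\to1+\coth^21$. This proves part 1.

For $d>\tau^2$, rank-one truncation removes exactly the code term of the last logit. So part 2 is the case $\tau=0$.

For part 3, the truncated matrix is $d^{-3/4}\Pi$, where $\Pi$ is a projection of rank at most $\sqrt d$. All its logits tend to zero. Every token then has $y'\to\chi N^{-1}\sum_{j\le N}c_j$. The limiting prediction is independent of $Y$, so its risk is at least $1$. ∎

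### A.7 Proof of Proposition 2

**Part 1.** Let $\beta$ be the coefficient vector and $q=z_{N+1}$. Write $z_j=\gamma_jq/|q|+z_j^\perp$, where the $\gamma_j$ are independent standard normal variables. The logits are $s\gamma_j$, with $s=\sigma|q|\to\tau$ in probability.

Put $b=\langle\beta,q/|q|\rangle$. It is independent of $(|q|,\gamma)$, and $\mathbb Eb^2=1/d$. We have $Y=b|q|$ and
$$f=b\sum_jp_j\gamma_j+\sum_jp_j\langle\beta,z_j^\perp\rangle .$$
Integration by parts gives $\mathbb E[p_j\gamma_j\mid q]=s\,\mathbb E[p_j(1-p_j)\mid q]$. Therefore
$$\mathbb Ef^2=\Big(1-\frac1d\Big)\mathbb E\sum_jp_j^2+\frac1d\,\mathbb E\Big(\sum_jp_j\gamma_j\Big)^2,\qquad\mathbb EfY=\frac\sigma d\,\mathbb E\Big[|q|^2\Big(1-\sum_jp_j^2\Big)\Big].$$

By the law of large numbers, $N\sum_jp_j^2\to e^{\tau^2}$ in probability. Jensen's inequality gives
$$N\sum_jp_j^2\le\Big(\frac1N\sum_je^{2s\gamma_j}\Big)\Big(\frac1N\sum_je^{-2s\gamma_j}\Big).$$
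The right side is bounded in $L^2$ for large $d$, so the means converge too. Also
$$\frac1d\,\mathbb E\Big(\sum_jp_j\gamma_j\Big)^2\le\frac1d\,\mathbb E\max_j\gamma_j^2=O\Big(\frac{\log N}d\Big)=o(\sigma).$$
Thus $R=1+e^{\tau^2}/N-2\sigma+o(1/N+\sigma)$.

In the pruned and noisy networks the attention is independent of the data. Hence $R^\times=1+1/N$ and $R^g=1+(e^{\tau^2}+o(1))/N$. Both claims follow.

**Part 2.** Take $N=2$, $Y=0$ and the square loss. The tokens, in $\mathbb R^d\times\mathbb R^d\times\mathbb R$, are $(z_1,0,1)$, $(z_2,0,-1)$ and $(z_3,0,0)$. Only the test token attends to anything.

In layer 1 it attends only to token 1. The query–key matrix is zero, and the value matrix copies $d^{-1/2}$ times the first block into the second. This matrix has Frobenius norm $1$ and nuclear norm $\sqrt d$.

In layer 2 it averages the last coordinates of the two demonstrations, and this average is the prediction. Take $K=0$. Let $h^\top Th'$ be $d^{-1/2}$ times the inner product of the second block of $h$ with the first block of $h'$. Then $\sigma=d^{-1/2}$ and $\sigma\nu=1$.

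The two logits are $|z_1|^2/d\to1$ and $\langle z_1,z_2\rangle/d\to0$, so $R\to\tanh^2(1/2)$. The context-free states have zero second block, so $g=0$ and $R^g=0$. ∎
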